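# Sharp Convergence Rates for Empirical Wasserstein Distances, Uniformly in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two distinct measures on $\mathbb R^d$, $d\ge5$, and a fixed $p\ge2$, the plug-in estimator of the $p$-Wasserstein distance converges at the rate $n^{-2/d}$. The known constants grow exponentially in $p$. We determine the true dependence on $p$ for densities bounded above and below on a convex body. At distance $w$, the error is at most a constant times
$$\min\big\{p^{1/d}\,w^{-1}n^{-2/d},\ \ w^{-\frac{d-1}{d+1}}\,n^{-\frac2{d+1}}\big\},$$
uniformly over $p\in[2,\infty]$ and $w>n^{-1/d}\log n$. Thus the price of a large order is only $p^{1/d}$, and it stops growing at $p\asymp(nw^d)^{2/(d+1)}$. Every fixed pair of distinct densities attains this rate, for all $p$. Up to logarithmic factors, no estimator improves the joint dependence on $n$, $p$ and $w$. The proofs cut the optimal coupling into thin bundles of nearly parallel segments, and require no smoothness of the densities or of the transport map.

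## 1. Introduction

The Wasserstein distances compare probability measures through the displacement needed to turn one into the other:
$$W_p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\big\|\,\|x-y\|\,\big\|_{L^p(\pi)},\qquad 1\le p\le\infty,$$
where $\Pi(\mu,\nu)$ is the set of couplings. The order $p$ decides how heavily long displacements count. At $p=\infty$, only the longest one matters.

In applications the measures are observed through samples. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_n,\nu_n$, and put
$$w=W_p(\mu,\nu),\qquad \Delta_n(p)=\mathbb E\,\big|W_p(\mu_n,\nu_n)-w\big|.$$
Manole and Niles-Weed (2024, Corollary 4) showed that separation makes this error much smaller than the classical $n^{-1/d}$. For $d\ge5$, $2\le p<\infty$, and measures on a set of diameter at most one,
$$\Delta_n(p)\le C_{p,d}\,w^{1-p}\,n^{-2/d}.\tag{1}$$
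The exponent of $n$ is the same for all $p$, yet the bound says nothing once $p$ exceeds a multiple of $\log n$. We ask how the error really depends on $p$, and how large $p$ can be before the exponent $2/d$ is lost.

For arbitrary measures, the deterioration in (1) is real. If the support has two distant components, sampling noise can force mass $n^{-1/2}$ across the gap. We therefore work under the following condition, which is customary in the study of $W_\infty$.

**(S)** $d\ge5$, the set $\mathcal X\subset\mathbb R^d$ is convex and compact with nonempty interior, and $\mu,\nu\in\mathcal P_M(\mathcal X)$. This is the class of probability measures on $\mathcal X$ whose density lies between $1/M$ and $M$.

### 1.1. Example: A Translation

The following heuristic, which is not used in the proofs, predicts the answer. Suppose that most of the mass is translated by $we_1$. A sample point can only be matched up to an error $\xi=(\xi_1,\xi')$, and
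$$\|we_1+\xi\|^p\approx w^p\Big(1+p\frac{\xi_1}{w}+\frac{p(p-1)}2\frac{\xi_1^2}{w^2}+\frac p2\frac{\|\xi'\|^2}{w^2}\Big).$$
The linear term averages out. An increase of $W_p$ by $\tau w$ therefore pays for errors in an ellipsoid with one semi-axis $w\sqrt{\tau/p}$ and $d-1$ semi-axes $w\sqrt\tau$. To contain a partner, the ellipsoid must have volume $1/n$. With $N=nw^d$, this gives $\tau\asymp p^{1/d}N^{-2/d}$.

The expansion is valid while $p\tau\lesssim1$. Beyond that point the short axis stays at $w\tau$, and $\tau\asymp N^{-2/(d+1)}$. We are led to the function
$$\Phi_p(N)=\min\big\{p^{1/d}N^{-2/d},\ N^{-2/(d+1)}\big\}.$$

### 1.2. Our Contributions

We prove that this prediction is correct under (S). Theorem 2 gives
$$\Delta_n(p)\lesssim w\,\Phi_p(nw^d),\qquad 2\le p\le\infty,\quad w>n^{-1/d}\log n,\tag{2}$$
with a constant depending only on $d,M,\mathcal X$. In particular, the factor $C_{p,d}\,w^{1-p}$ in (1) can be replaced by a constant times $p^{1/d}/w$.

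Theorem 7 gives a matching lower bound for each pair with $W_\infty(\mu,\nu)\lesssim W_p(\mu,\nu)$. For every fixed pair $\mu\neq\nu$, it follows that
$$\Delta_n(p)\asymp\begin{cases}p^{1/d}\,n^{-2/d},&2\le p\le n^{2/(d+1)},\\ n^{-2/(d+1)},&n^{2/(d+1)}\le p\le\infty.\end{cases}\tag{3}$$
Theorem 9 shows that (2) is minimax optimal up to a power of $\log n$, uniformly in $p$ and in the separation. We do not treat $d\le4$ or $p<2$.

The main obstacle is that for large $p$ the cost, and with it the slope of the Kantorovich potentials, ranges over many orders of magnitude. We deal with this at two scales. First we partition the optimal coupling into cells on which the cost, after an affine change of variables, is smooth uniformly in $p$. Most sample points are matched within their cell. The leftover points are then controlled through the level sets of the potentials, which have the entropy of convex functions of only $d-1$ variables.

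**Outline.** Sections 1.3 and 1.4 cover earlier work and background. Section 2 contains the upper bound, and Section 3 the lower bounds. Proofs omitted from these two sections are in Appendices A and B.

### 1.3. Related Work

The rate $n^{-2/d}$ is due to Chizat et al. (2020) for $p=2$, and to Manole and Niles-Weed (2024) for smooth costs. It was extended by Hundrieser, Staudt and Munk (2024) and by Staudt and Hundrieser (2023). We apply this estimate inside each cell.

The closest work is that of Kato and Wang (2026). For fixed $p$ and arbitrary measures on a ball with $W_p\ge\delta$, they find the minimax rate up to logarithms. It is $n^{-1/d}\wedge\delta^{-1}n^{-2/d}$ when $2\le p<d/2$, and $n^{-1/(2p)}\wedge(\delta^{1-p}n^{-1/2}+\delta^{1-2p/d}n^{-2/d})$ when $p>d>4$. Their constants depend on $p$. Our results show that under (S) the dependence $\delta^{-1}$ persists for every fixed $p$, and that a different transition occurs when $p$ grows with $n$.

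For equal measures, $W_\infty(\mu_n,\mu)$ has order $(\log n/n)^{1/d}$ when $d\ge3$ (Shor and Yukich, 1991; García Trillos and Slepčev, 2015). Trashorras (2018) studies large deviations of $W_\infty(\mu_n,\nu_n)$. The triangle inequality turns the first result into a bound on $\Delta_n(p)$ that is uniform in $p$, but gains nothing from separation. We know of no published bound with both features.

Several ideas below are borrowed.

- Controlling a matching by the discrepancy of sets goes back to Leighton and Shor (1989). The exponent $2/(d+1)$ is that of the discrepancy of convex sets (Stute, 1977).
- Matching within cells and treating the leftovers separately is standard for equal measures (Barthe and Bordenave, 2013).
- Lemma 3 is the comparison of Wasserstein and negative Sobolev norms; see Peyre (2018) for $p=2$.
- Lemma 6 is related to the shortening principle (Villani, 2009, Chapter 8). That principle and the midpoints of transport segments are also used by Kato and Wang (2026).
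- The minimax bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Niles-Weed and Rigollet (2022) applied to Wasserstein distances. Their discrete measures violate (S), so we need different constructions.

### 1.4. Notation and Background

We write $|S|$ for Lebesgue measure and $B(x,r)$ for a closed ball. Unless stated otherwise, constants depend only on $d,M,\mathcal X$. They never depend on $n$, $p$ or $w$. For $2\le p<\infty$ we normalize the cost and set
$$c(x,y)=\Big(\frac{\|x-y\|}{w}\Big)^p,\qquad T_n=\Big(\frac{W_p(\mu_n,\nu_n)}{w}\Big)^p,\qquad N=nw^d.$$
The optimal transport cost for a cost function $H$ is $\mathcal T_H$, so that $\mathcal T_c(\mu,\nu)=1$. We let $J_{\alpha,\beta}(f,g)=\int f\,d\alpha-\int g\,d\beta$, and abbreviate $J=J_{\mu,\nu}$ and $J_n=J_{\mu_n,\nu_n}$.

A *conjugate pair* is a pair of functions on $\mathcal X$ with
$$\varphi(x)=\min_{y\in\mathcal X}\{\psi(y)+c(x,y)\},\qquad\psi(y)=\max_{x\in\mathcal X}\{\varphi(x)-c(x,y)\}.$$
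Such functions are Lipschitz and satisfy $\varphi\le\psi$. We use four known facts.

**Lemma 1.**

(i) *(Villani, 2009, Theorem 5.10.) For probability measures $\alpha,\beta$ on $\mathcal X$, some conjugate pair satisfies $J_{\alpha,\beta}(\varphi,\psi)=\mathcal T_c(\alpha,\beta)$. For this pair, $\varphi(x)-\psi(y)=c(x,y)$ on the support of every optimal coupling.*

(ii) *(Ambrosio, Gigli and Savaré, 2008, Proposition 9.3.9, applied to high powers of the density.) Let $1<q<\infty$, and let $\pi$ be optimal for $W_q(\mu,\nu)$. Under $\pi$, the point $x_s=(1-s)x+sy$ has a density bounded by $M$ for each $s\in[0,1]$.*

(iii) *(Ibid., Theorem 8.3.1.) If a narrowly continuous curve solves $\partial_s\rho_s+\operatorname{div}(v_s\rho_s)=0$, then $W_q(\rho_0,\rho_\tau)\le\int_0^\tau\|v_s\|_{L^q(\rho_s)}ds$.*

(iv) *Let $\alpha,\beta$ be probability measures on balls $B,B'\subset B(0,1)$, with empirical measures $\alpha_k,\beta_k$. If $H$ has $C^{1,1}$ norm at most $\Lambda$ on $B\times B'$, then $\mathbb E|\mathcal T_H(\alpha_k,\beta_k)-\mathcal T_H(\alpha,\beta)|\le C_d\Lambda k^{-2/d}$.*

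Part (iv) is proved in Section 2.1.1 of Manole and Niles-Weed (2024), whose argument uses only that the potentials are Lipschitz and semi-concave with constants $O(\Lambda)$. See also Theorems 2.2 and 3.8 of Hundrieser, Staudt and Munk (2024).

From now on, $\pi$ is an optimal coupling for $W_p(\mu,\nu)$, and $(\varphi_0,\psi_0)$ is an optimal conjugate pair.

## 2. Upper Bounds

**Theorem 2.** *Assume (S). There are $C$ and $n_0$, depending only on $d,M,\mathcal X$, such that for all $n\ge n_0$ and $p\in[2,\infty]$ with $w=W_p(\mu,\nu)>n^{-1/d}\log n$,*
$$\mathbb E\,\big|W_p(\mu_n,\nu_n)-W_p(\mu,\nu)\big|\le C\,w\,\Phi_p(nw^d).$$

*Remark 1.* The restriction on $w$ costs little. At $w=n^{-1/d}\log n$, the right-hand side is $n^{-1/d}$ up to logarithmic factors. For smaller $w$, the triangle inequality already gives $\Delta_n(p)\lesssim(\log n/n)^{1/d}$.

*Remark 2.* The common support cannot simply be dropped. Let $\mu$ be uniform on a cube, and let $\nu$ be its translate by $we$, where $e$ is the unit vector along a main diagonal. Then $W_\infty(\mu_n,\nu_n)\ge\min_j\langle Y_j,e\rangle-\min_i\langle X_i,e\rangle$. This exceeds $w+n^{-1/d}$ with probability bounded away from zero.

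Since $W_p\uparrow W_\infty$, the case $p=\infty$ follows from the finite case by dominated convergence. We therefore assume $p<\infty$. The hypothesis on $w$ reads $\log n<N^{1/d}$, so $N$ is large when $n\ge n_0$.

### 2.1. Estimates on Potentials and Couplings

The four statements in this subsection are proved in Appendix A. The first says that $\mu$ can be pushed away from $\nu$ at a proportional cost.

**Lemma 3.** *Let $\kappa=1/(2M^2)$ and $\tau\in[0,1]$. Then $\mu^{(\tau)}=\mu+\kappa\tau(\mu-\nu)$ is a probability measure, and $W_q(\mu,\mu^{(\tau)})\le\tau W_q(\mu,\nu)$ for all $q\in[2,\infty]$.*

The second shows that the gap between the potentials is of order $p$ on average, although $c$ may be exponentially large. For $\tau\in(0,1]$ let
$$h_\tau(z)=\max_{x\in\mathcal X}\{\varphi_0(x)-\tau^{1-p}c(x,z)\}.$$
This function is nondecreasing in $\tau$, and $\varphi_0\le h_\tau\le h_1=\psi_0$.

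**Lemma 4.**

(i) *For $\tau<1$, we have $h_\tau(z)-\psi_0(y)\le(1-\tau)^{1-p}c(z,y)$.*

(ii) *We have $\int_{\mathcal X}(h_\tau-\varphi_0)\,dx\ge p\tau/(3M)$ and $\int_{\mathcal X}(\psi_0-\varphi_0)\,dx\le M^3p$.*

(iii) *If $f$ is a fixed Borel function with $\varphi_0\le f\le\psi_0+1$, then $\operatorname{Var}J_n(f,\psi_0)\lesssim p^2/N$.*

The third is a deviation bound that holds uniformly over conjugate pairs, once they have been rounded. Call a random signed measure $\zeta$ on $\mathcal X$ *sub-Poisson* if
$$\mathbb E\,e^{\lambda n\zeta(S)}\le e^{C\lambda^2n|S|}\qquad\text{for all }|\lambda|\le1\text{ and Borel }S.$$
Examples are $\mu_n-\mu$ and $\nu_n-\nu$. Define the inflated cost
$$c_s(x,y)=\Big(\max\Big\{\frac{\|x-y\|}w,\frac1{16}\Big\}+2s\Big)^p.$$

**Proposition 5.** *Let $s=2^{-j}\le1/32$ satisfy $Ns^{(d+1)/2}\ge1$. To each conjugate pair $(\varphi,\psi)$ one can assign a pair $(f,g)$ of bounded Borel functions, called its rounding, such that*
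$$f\ge\varphi,\qquad g\le\psi,\qquad f(x)-g(y)\le c_s(x,y),\qquad V:=\int(g-f+2)\,d\nu\ge1,$$
*and the following holds. If $\zeta,\zeta'$ are sub-Poisson and $\zeta(\mathcal X)=\zeta'(\mathcal X)$, then with probability at least $1-1/n$, all roundings satisfy*
$$\Big|\int f\,d\zeta-\int g\,d\zeta'\Big|\le Z_sV,\qquad Z_s:=C\big(N^{-1/2}s^{-(d-3)/4}+N^{-2/d}\big).$$

The fourth is geometric. For a pair $(x,y)$, write $z=(x+y)/2$ and $u=x-y$. An *$\epsilon$-bundle* is a Borel set of pairs, any two of which satisfy
$$\|z-z'\|+\|u-u'\|\le C_0\sqrt\epsilon\,\|u\|,\qquad|\langle z-z',u\rangle|+|\langle u-u',u\rangle|\le C_0\,\epsilon\,\|u\|^2,\tag{4}$$
where $C_0$ is a large absolute constant. Its segments are nearly parallel, and they join two thin plates. Put
$$\varphi_0^\tau(x)=\max_{\mathcal X\cap B(x,\tau w)}\varphi_0,\qquad S_a=\{\xi\in\mathcal X:\varphi_0(\xi)\le a\le\psi_0(\xi)\}.$$
By Lemma 4(ii), $\int|S_a|\,da\lesssim p$.

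**Lemma 6.** *Let $\beta\in(0,1]$ and $0\le\tau\le\beta/200$. Set $c_-=(1-\tau)^pc$ and $\epsilon=1-3^{-1/p}+2\tau/\beta$. For each $a\in\mathbb R$, the set*
$$G_a=\Big\{(x,y)\in\mathcal X^2:\ \|x-y\|\ge\beta w,\ \ \psi_0(y)+\tfrac13c_-(x,y)\le a\le\varphi_0^\tau(x)-\tfrac13c_-(x,y)\Big\}$$
*is a union of at most $C|S_a|(\beta w)^{-d}\epsilon^{-(d-1)/2}$ $\epsilon$-bundles.*

### 2.2. Proof of Theorem 2

Let $m=Np^{-(d+1)/2}$. Then $\Phi_p(N)=p^{-1}m^{-2/d}$ if $m\ge1$, and $\Phi_p(N)=N^{-2/(d+1)}$ otherwise. Since $w\Phi_p(N)\gtrsim n^{-2/d}$ and all distances are bounded, events of probability $O(1/n)$ can be ignored.

**Step 1: Downward deviations.** If $W_p(\mu_n,\nu_n)<(1-\tau)w$, Lemma 4(i) gives $J_n(h_\tau,\psi_0)\le(1-\tau)^{1-p}T_n<1$. By Lemma 4(ii), the mean of $J_n(h_\tau,\psi_0)$ is at least $1+p\tau/(3M^2)$. By Lemma 4(iii) and Chebyshev's inequality, the event has probability $\lesssim1/(N\tau^2)$. Integrating over $\tau\in(0,1)$,
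$$\mathbb E\big(w-W_p(\mu_n,\nu_n)\big)_+\lesssim wN^{-1/2}\le w\Phi_p(N).$$

**Step 2: An a priori bound.** Let $(\varphi_n,\psi_n)$ be an optimal conjugate pair for $(\mu_n,\nu_n)$. Let $(f,g)$ be its rounding at a scale $s$ to be chosen. We work on the event of Proposition 5 for $\zeta=\mu_n-\mu$ and $\zeta'=\nu_n-\nu$. There,
$$T_n\le J_n(f,g)\le J(f,g)+Z_sV.$$
Let $\tau\in[s,1]$. Lemma 3 gives $W_p(\mu^{(\tau)},\nu)\le(1+\tau)w$. Integrate $f(x)-g(y)\le c_s(x,y)$ against an optimal coupling of these two measures, and use Minkowski's inequality:
$$(1+\kappa\tau)J(f,g)+\kappa\tau(V-2)=J_{\mu^{(\tau)},\nu}(f,g)\le\big(2^{1/p}(1+\tau)+2s\big)^p\le2(1+3\tau)^p.$$
Combining the two displays,
$$T_n+\tfrac12\kappa\tau V\le3(1+3\tau)^p\qquad\text{whenever }Z_s\le\kappa\tau/4.\tag{5}$$

**Step 3: Large orders.** Let $m_0\ge1$ be a large constant. Suppose first that $m\le m_0$, so that $1/p\lesssim N^{-2/(d+1)}\asymp\Phi_p(N)$. Choose $s$ between $N^{-2/(d+1)}$ and twice that value. Then $Z_s\lesssim s$, and (5) applies with $\tau=Cs$. It gives
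$$W_p(\mu_n,\nu_n)\le3^{1/p}(1+3\tau)w\le w+Cw\Phi_p(N),$$
which settles this case.

From now on $m>m_0$, and we choose $s\in(\frac1{64p},\frac1{32p}]$. For $m_0$ large, this scale is admissible in Proposition 5, and (5) applies with $\tau=1/p$, because $Z_s\lesssim p^{-1}m^{-2/d}$. Hence $V\lesssim p$ and
$$Z_sV\lesssim m^{-2/d}.\tag{6}$$

**Step 4: Partition of the coupling.** We construct a finite Borel partition of $\operatorname{supp}\pi$ into cells $R$, with weights $c_R>0$, such that
$$c\le c_s\lesssim c_R\ \text{ on }R,\qquad\sum_Rc_R\,\pi(R)\lesssim1,\qquad\sum_Rc_R\lesssim w^{-d}p^{(d+1)/2}=\frac nm.\tag{7}$$

Call a pair in $\operatorname{supp}\pi$ *short* if $\|x-y\|<w/2$, and *long* otherwise. Group the short pairs according to the cube containing $x$, in a grid of cubes of diameter $w/8$. This gives $O(w^{-d})$ cells, to which we assign the weight $1$.

For the long pairs, apply Lemma 6 with $\tau=0$ and $\beta=1/2$, so that $\epsilon\asymp1/p$. By (4), any two pairs in a bundle satisfy $\|u'\|^2\le(1+C/p)\|u\|^2$. Thus $c$ varies by a bounded factor on each bundle.

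Let $a_0=2^{-\lceil p\rceil-2}$, and decompose $G_a$ into bundles for every $a\in a_0\mathbb Z$. For an integer $k\ge-\lceil p\rceil$, let $b_k(a)$ count those bundles of $G_a$ that contain a pair with $2^k\le c<2^{k+1}$. Each bundle is counted for boundedly many $k$. Also $\sum_aa_0|S_a|\le\int(\psi_0-\varphi_0+a_0)\,dx\lesssim p$. Therefore
$$\sum_k\sum_{a\in a_0\mathbb Z}a_0\,b_k(a)\lesssim w^{-d}p^{(d+1)/2}.$$
For each $k$, averaging gives a coset $\Lambda_k$ of $2^{k-2}\mathbb Z$ in $a_0\mathbb Z$ with
$$2^{k-2}\sum_{a\in\Lambda_k}b_k(a)\le\sum_{a\in a_0\mathbb Z}a_0\,b_k(a).$$
Keep the bundles counted on the left, and give them the weight $2^k$.

A long pair has $\varphi_0(x)-\psi_0(y)=c(x,y)\in[2^k,2^{k+1})$ for some $k\geq-\lceil p\rceil$. It therefore lies in $G_a$ for all $a$ in an interval of length $c(x,y)/3>2^{k-2}$, and so it lies in a kept bundle. Intersect the kept bundles with $\operatorname{supp}\pi$ and make them disjoint. On the resulting cells $c\asymp c_s\asymp c_R$, and (7) follows.

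We discard null cells. Let $\pi_R$ be $\pi$ conditioned on $R$, with marginals $\mu_R,\nu_R$, and let $\bar c_R=\int c\,d\pi_R$.

**Step 5: Matching within cells.** We claim that empirical measures $\hat\mu_R,\hat\nu_R$ of $k$ points from $\mu_R,\nu_R$ satisfy
$$\mathbb E\big(\mathcal T_c(\hat\mu_R,\hat\nu_R)-\bar c_R\big)_+\lesssim c_R\,k^{-2/d}.\tag{8}$$
Since $\mathcal T_c(\mu_R,\nu_R)\le\bar c_R$, it suffices to find coordinates in which Lemma 1(iv) applies with $\Lambda\lesssim c_R$.

A short cell lies in some $B(x_0,w/16)\times B(x_0,9w/16)$. After rescaling by $w$, the cost on this set has $C^{1,1}$ norm $\lesssim p^2(5/8)^{p}\lesssim1$.

For a long cell, fix $(x_0,y_0)\in R$, and let $e=(x_0-y_0)/\|x_0-y_0\|$ and
$$\Sigma=C_1\|x_0-y_0\|\big(p^{-1}ee^\top+p^{-1/2}(I-ee^\top)\big).$$
By (4), for a large constant $C_1$, each pair in $R$ has the form $(x_0+\Sigma\xi,y_0+\Sigma\xi')$ with $\xi,\xi'\in B(0,1)$. In these coordinates the cost is
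$$c(x_0,y_0)\,\big(1+q(\xi-\xi')/p\big)^{p/2},$$
where $q$ is a quadratic polynomial with bounded coefficients. When $p$ exceeds a constant, $|q|\le p/2$ and the last factor has bounded derivatives up to order two. For bounded $p$ the same holds, because that factor is the $p$-th power of the norm of a bounded affine map. This proves (8).

Now realize each $X_i$ as the first coordinate of a draw from $\pi$, and each $Y_i$ as the second coordinate of another, all draws being independent. Label each sample point by the cell of its draw. Let $n_R$ and $n_R'$ count the $X$'s and the $Y$'s labelled $R$. Given the labels, the points are independent, with laws $\mu_R$ and $\nu_R$.

Form $\hat\mu_R,\hat\nu_R$ from the first $k_R=n_R\wedge n_R'$ points of each kind, and set $U=\sum_R\frac{k_R}n\mathcal T_c(\hat\mu_R,\hat\nu_R)$. Then
$$U-1\le\sum_R\frac{k_R}n\big(\mathcal T_c(\hat\mu_R,\hat\nu_R)-\bar c_R\big)+\Big(\sum_R\frac{n_R}n\bar c_R-1\Big).$$
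The last term is a centered sample mean, with variance at most $\max_R\bar c_R/n\lesssim1/m$. By (8), Jensen's inequality, Hölder's inequality and (7),
$$\mathbb E(U-1)_+\lesssim n^{-2/d}\sum_Rc_R\,\pi(R)^{1-2/d}+m^{-1/2}\lesssim m^{-2/d}.\tag{9}$$

**Step 6: The leftover points.** Let $\mu_n^\circ$ and $\nu_n^\circ$ put mass $1/n$ on each unused $X_i$ and each unused $Y_i$, respectively. They have the same total mass. By symmetry, their expectations are
$$\mu^\circ=\sum_R\lambda_R\mu_R,\qquad\nu^\circ=\sum_R\lambda_R\nu_R,\qquad\lambda_R=\frac{\mathbb E(n_R-n_R')_+}n\le\sqrt{\frac{\pi(R)}n}.$$
Because the coefficients agree, (7) and the Cauchy–Schwarz inequality give
$$J_{\mu^\circ,\nu^\circ}(f,g)\le\sum_R\lambda_R\int c_s\,d\pi_R\lesssim m^{-1/2}.\tag{10}$$

We next check that $\mu_n^\circ-\mu^\circ$ is sub-Poisson; the argument for $\nu_n^\circ-\nu^\circ$ is the same. Given the labels, $n\mu_n^\circ(S)$ is a sum of independent Bernoulli variables with total mean $\Gamma=\sum_R(n_R-n_R')_+\mu_R(S)$. Thus $\mathbb Ee^{\lambda n\mu_n^\circ(S)}\le\mathbb Ee^{t\Gamma}$, where $t=e^\lambda-1$.

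Changing one of the $2n$ labels from $R$ to $R'$ changes $\Gamma$ by at most $\mu_R(S)+\mu_{R'}(S)$. The martingale increment of $\Gamma$ on revealing a label $R$ is therefore at most $\mu_R(S)+\mu(S)\le2$ in absolute value, and its conditional variance is at most $4\mu(S)$. Hence, for $|\lambda|\le1$,
$$\mathbb Ee^{t\Gamma}\le\exp\big(t\,\mathbb E\Gamma+Ct^2n\mu(S)\big).$$
Since $0\le t-\lambda\le\lambda^2$ and $\mathbb E\Gamma=n\mu^\circ(S)\le nM|S|$, the sub-Poisson bound follows.

**Step 7: Conclusion.** Split $T_n=J_n(\varphi_n,\psi_n)$ into matched and leftover points. The matched points contribute at most $U$. For the others, use $\varphi_n\le f$ and $\psi_n\ge g$, and apply Proposition 5 once more. Together with (6) and (10), this gives, with probability at least $1-2/n$,
$$T_n\le U+J_{\mu_n^\circ,\nu_n^\circ}(f,g)\le U+J_{\mu^\circ,\nu^\circ}(f,g)+Z_sV\le U+Cm^{-2/d}.$$
Finally, $W_p(\mu_n,\nu_n)-w\le w(T_n-1)/p$. By (9), the expected upward deviation is $\lesssim wp^{-1}m^{-2/d}=w\Phi_p(N)$. ∎

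## 3. Lower Bounds

We show that Theorem 2 is sharp in two senses. Section 3.1 concerns the plug-in estimator at a given pair of measures, and Section 3.2 concerns arbitrary estimators.

### 3.1. Lower Bounds for the Empirical Distance

**Theorem 7.** *Assume (S), and let $K\ge1$. There are $\eta_0>0$ and $n_0$, depending only on $d,M,\mathcal X,K$, with the following property. If $n\ge n_0$, $p\in[2,\infty]$, $w>n^{-1/d}\log n$ and $W_\infty(\mu,\nu)\le Kw$, then with probability at least $1/2$,*
$$W_p(\mu_n,\nu_n)\ge w+\eta_0\,w\,\Phi_p(nw^d).$$

For a fixed pair, the last hypothesis holds for all $p\geq2$ with $K=\operatorname{diam}(\mathcal X)/W_2(\mu,\nu)$. Theorems 2 and 7 therefore give the following.

**Corollary 8.** *Assume (S) and $\mu\ne\nu$. Then (3) holds for all $n\ge n_0$ and all $p\in[2,\infty]$. The constants and $n_0$ depend only on $d,M,\mathcal X$ and a lower bound on $W_2(\mu,\nu)$.*

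*Proof of Theorem 7.* We may assume $p<\infty$. Indeed, $W_\infty(\mu_n,\nu_n)\ge W_p(\mu_n,\nu_n)$, and $W_\infty(\mu,\nu)\le2W_p(\mu,\nu)$ for large $p$, so the case $p=\infty$ follows in the limit. In this proof constants may depend on $K$. Let $\tau=\eta\Phi_p(N)$, where $\eta$ is a small constant.

Replacing $\varphi_0$ by $\varphi_0^\tau$ raises the dual objective. We will show that the sample contains too few pairs that can profit from this.

By Lemma 3, $W_\infty(\mu,\mu^{(\tau/K)})\le\tau w$. Hence $\int\varphi_0^\tau\,d\mu\ge\int\varphi_0\,d\mu^{(\tau/K)}$. Lemma 4(ii), applied to $h_1=\psi_0$, then gives a constant $\gamma\in(0,1]$ with
$$J(\varphi_0^\tau,\psi_0)\ge1+\frac{\kappa\tau}K\Big(1+\int(\psi_0-\varphi_0)\,d\nu\Big)\ge1+5\gamma p\tau.$$
Also $\varphi_0\le\varphi_0^\tau\le\psi_0+1$, and $N\tau^2\ge\eta^2N^{1-4/d}$ is large. By Lemma 4(iii), with probability at least $3/4$,
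$$J_n(\varphi_0^\tau,\psi_0)\ge1+4\gamma p\tau.\tag{11}$$

Put $K'=12/\gamma$ and $\sigma=\tau/K'$, and define
$$F(x,y)=\big(\varphi_0^\tau(x)-\psi_0(y)-(1-\sigma)^pc(x,y)-\gamma p\tau\big)_+,\qquad E=\{F>0,\ \|x-y\|\le K'w\}.$$
We prove below that
$$\iint_EF\,dx\,dy\lesssim p\tau\cdot w^d\,\tau^{d/2}(\tau+1/p)^{1/2}.\tag{12}$$
By the choice of $\tau$, the right-hand side is at most $2\eta^{d/2}p\tau/n$. For small $\eta$, Markov's inequality shows that with probability at least $3/4$,
$$\frac1n\sum_{i,j}(F1_E)(X_i,Y_j)\le\gamma p\tau.\tag{13}$$

Suppose that (11) and (13) hold, and that $(1-\sigma)^pT_n\le1$. Take an optimal matching of the samples, and consider its edges longer than $K'w$.

- If $p\sigma\le1$, such edges have $F\le[(1+\sigma)^p-(1-\sigma)^p]c\le3p\sigma c$. Since $T_n\le4$, they contribute at most $12p\sigma=\gamma p\tau$ to the average of $F$ over the matching.
- If $p\sigma>1$, then $p>N^{2/(d+1)}\ge\log n$. Every edge has length at most $n^{1/p}W_p(\mu_n,\nu_n)\le2ew<K'w$, so there are no such edges.

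Averaging the definition of $F$ over the matching gives $J_n(\varphi_0^\tau,\psi_0)\le1+3\gamma p\tau$, which contradicts (11). So $W_p(\mu_n,\nu_n)\ge(1+\sigma)w$ with probability at least $1/2$, as claimed.

It remains to prove (12). Let $(x,y)\in E$ and $\ell=\|x-y\|/w$. Since $(1-\sigma)\ell\ge\ell-\tau$,
$$F+\gamma p\tau\le(\ell+\tau)^p-(\ell-\tau)_+^p\le2p\tau(\ell+\tau)^{p-1}.\tag{14}$$
For small $\eta$, this forces $\ell\ge\beta:=\gamma/4$. Apply Lemma 6 with these $\beta$ and $\tau$, so that $\epsilon\asymp\tau+1/p$. On $E$ we have $\varphi_0^\tau(x)-\psi_0(y)\ge F+c_-$. Hence the pair lies in $G_a$ for all $a$ in an interval of length at least $F+c_-/3$. By (4), the midpoints of a bundle contained in $E$ lie in a set of volume $\lesssim w^d\epsilon^{(d+1)/2}$, and so do its displacements.

*Case $p\tau\ge1$.* The map $(x,y)\mapsto(z,u)$ preserves volume. Lemma 6 therefore gives $|G_a\cap E|\lesssim|S_a|\,w^d\tau^{(d+3)/2}$. Since $\iint_EF\le\int|G_a\cap E|\,da$, we obtain (12).

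*Case $p\tau<1$.* Now (14) gives $F\lesssim p\tau c_-$, so $\iint_EF\lesssim p\tau\int|G_a\cap E|\,da$. By Lemma 6, the midpoints of $G_a\cap E$ lie in a set of volume $\lesssim|S_a|/p$. It suffices to show that the pairs of $E$ with a given midpoint have displacements in a set of volume $\lesssim w^d\tau^{d/2}p^{-1/2}$.

Rescale so that $w=1$. Two such pairs satisfy $x-y'=x'-y=\bar u:=(u+u')/2$. Hence
$$(1-\tau)^p\big(\|u\|^p+\|u'\|^p\big)\le\varphi_0^\tau(x)-\psi_0(y')+\varphi_0^\tau(x')-\psi_0(y)\le2(\|\bar u\|+\tau)^p.$$
Write $\|u\|,\|u'\|$ as $\bar\ell(1\pm b)$, where $\bar\ell\asymp1$ and $0\le b\le1$. Then $\|u\|^p+\|u'\|^p\ge2\bar\ell^{\,p}(1+p(p-1)b^2/4)$ and $\|\bar u\|\le\bar\ell$. It follows that $b^2\lesssim\tau/p$ and $\|\bar u\|\ge\bar\ell-C\tau$. Consequently
$$\|u-u'\|^2=4\bar\ell^{\,2}(1+b^2)-4\|\bar u\|^2\lesssim\tau.$$
The displacements thus lie in a ball of radius $C\sqrt\tau$, and also in a spherical shell of radius $\asymp1$ and thickness $C\sqrt{\tau/p}$. This is the required volume bound. ∎

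### 3.2. Minimax Lower Bounds

The rate $w\Phi_p(nw^d)$ decreases in $w$. Theorem 2 therefore bounds the risk of the plug-in estimator over $\{W_p\ge\delta\}$ by $C\delta\Phi_p(n\delta^d)$. No estimator does much better.

**Theorem 9.** *Let $d\ge5$, $\mathcal X=[0,1]^d$ and $M\ge2$. There are $\eta_1>0$ and $n_0$, depending only on $d$, such that for $n\ge n_0$, $p\in[2,\infty]$ and $n^{-1/d}\log n<\delta\le1/32$,*
$$\inf_{\hat W}\ \sup_{\substack{\mu,\nu\in\mathcal P_M(\mathcal X)\\W_p(\mu,\nu)\ge\delta}}\mathbb E\,\big|\hat W-W_p(\mu,\nu)\big|\ge\eta_1\frac{\delta\,\Phi_p(n\delta^d)}{(\log n)^{14}},$$
*where $\hat W$ ranges over measurable functions of the two samples.*

We have not optimized the power of the logarithm. The proof is in Appendix B.

## Appendix A. Omitted Proofs from Section 2

### A.1. Proof of Lemma 3

Let $q<\infty$, with conjugate exponent $q'$, and let $\pi_q$ be optimal for $W_q(\mu,\nu)$. By Lemma 1(ii) and Hölder's inequality, the functional $\xi\mapsto\int_0^1\!\int\langle\xi(x_s),x-y\rangle\,d\pi_q\,ds$ is bounded on $L^{q'}(\mathcal X)$. It is thus represented by a vector field $\mathbf E$ on $\mathcal X$ with
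$$\|\mathbf E\|_{L^q}\le M^{1/q'}W_q(\mu,\nu),\qquad\int f\,d(\mu-\nu)=\int\langle\nabla f,\mathbf E\rangle\,dx.\tag{15}$$
The identity holds for smooth $f$, and by mollification for Lipschitz $f$.

The density $\rho_\tau$ of $\mu^{(\tau)}$ is at least $1/(2M)$ on $\mathcal X$. It solves the continuity equation with velocity $\kappa\mathbf E/\rho_\tau$, whose $L^q(\rho_\tau)$ norm is at most $\kappa(2M^2)^{1/q'}W_q(\mu,\nu)\le W_q(\mu,\nu)$. Apply Lemma 1(iii). The case $q=\infty$ follows by letting $q\to\infty$. ∎

### A.2. A Multiscale Decomposition

Fix a bi-Lipschitz map from $[0,1]^d$ onto $\mathcal X$. Choose $k$ with $2^{-k}\asymp w$ such that the images of the dyadic cubes of side $2^{-k}$ have diameter at most $\rho w$, where $\rho=1/(100\sqrt d)$. With boundaries assigned consistently, these images partition $\mathcal X$; we call them *tiles*. For $0\le l\le k$, let $\mathcal Q_l$ consist of the images of the dyadic cubes of side $2^{l-k}$. For a tile $Q$, let $Q^*=\{x\in\mathcal X:\operatorname{dist}(x,Q)\le w/8\}$.

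**Lemma 10.** *Let $(\varphi,\psi)$ be a conjugate pair, and let $0\le s\le1/32$. Let $f,g$ be Borel functions with $f(x)-g(y)\le c_s(x,y)$ and, on each tile $Q$,*
$$\varphi\le f\le\max_{Q^*}\varphi,\qquad\min_{Q^*}\psi\le g\le\psi.$$
*Then $V=\int(g-f+2)\,d\nu\ge1$, and $\omega_Q=\operatorname{osc}_{Q^*}\varphi+\operatorname{osc}_{Q^*}\psi$ satisfies $\sum_Q\omega_Q\lesssim Vw^{-d}$. Moreover, there is a number $b_0$ such that each of the functions $\sum_Q(\inf_Q\varphi)1_Q$ and $\sum_Q(\sup_Q\psi)1_Q$ has the form*
$$b_0+\sum_{l=0}^k\sum_{D\in\mathcal Q_l}\alpha_D1_D,\qquad\sum_{D\in\mathcal Q_l}|\alpha_D|\lesssim2^{-l(d-1)}Vw^{-d}.$$

*Proof.* We have $c_s(x,y)\le1$ when $\|x-y\|\le15w/16$. In particular $g-f+2\ge1$.

Let $x$ minimize $\varphi$ on $Q^*$, and choose $y$ with $\varphi(x)=\psi(y)+c(x,y)$. Let $x'$ be the point of $[x,y]$ at distance $\|x-y\|\wedge(w/4)$ from $x$. For $\xi\in B_Q:=\mathcal X\cap B(x',w/8)$, we have $c_s(\xi,y)\le c(x,y)\vee1$, and so $f(\xi)\le\varphi(x)+1$. Every point of $Q^*$ is within $15w/16$ of $\xi$, so $g(\xi)\ge\max_{Q^*}\varphi-1$. Hence
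$$\operatorname{osc}_{Q^*}\varphi\le g-f+2\quad\text{on }B_Q.$$
The sets $B_Q$ have bounded overlap, and $\nu(B_Q)\gtrsim w^d$. Integrate over $B_Q$ and sum over $Q$. Together with the symmetric argument for $\psi$, this bounds $\sum_Q\omega_Q$.

For $D\in\mathcal Q_l$, let $m_D$ be the arithmetic mean of $\inf_Q\varphi$ over the tiles $Q\subset D$. Put $b_0=m_{\mathcal X}$ and $\alpha_{\mathcal X}=0$. Otherwise put $\alpha_D=m_D-m_{\hat D}$, where $\hat D$ is the parent of $D$. The values on adjacent tiles $Q,Q'$ differ by at most $\omega_Q$. The $\ell^1$ Poincaré inequality on a grid of side $2^{l+1}$ gives
$$\sum_{D\subset\hat D}|\alpha_D|\le2^{-ld}\sum_{Q\subset\hat D}|m_Q-m_{\hat D}|\lesssim2^{-l(d-1)}\sum_{Q\subset\hat D}\omega_Q.$$
The same construction applies to $\psi$. Its overall mean differs from $b_0$ by at most $Cw^d\sum_Q(\omega_Q+\inf_Q|g-f|)\lesssim V$, and we take this difference as $\alpha_{\mathcal X}$. ∎

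### A.3. Proof of Lemma 4

(i) This follows from the convexity inequality $c(x,y)\le\tau^{1-p}c(x,z)+(1-\tau)^{1-p}c(z,y)$.

(ii) Let $(x,y)\in\operatorname{supp}\pi$, and let $s'=s(1+1/p)\le1$. Part (i) gives $h_s(x_s)\le\varphi_0(x)-s\,c(x,y)$. On the other hand,
$$h_{s'}(x_s)\ge\varphi_0(x)-s(1+1/p)^{1-p}c(x,y)\ge\varphi_0(x)-\tfrac23s\,c(x,y).$$
By Lemma 1(ii), $\int(h_{s'}-h_s)\,dx\ge s/(3M)$. Sum over the values $s=\tau(1+1/p)^{-i}$, $i\ge1$, which add up to $p\tau$. This proves the first bound.

For $\pi$-almost every $(x,y)$, we have $\nabla\varphi_0(x)=\nabla_xc(x,y)$. Hence $\|\nabla\varphi_0\|_{L^{p'}(\mu)}=p/w$. By (15),
$$1+\int(\psi_0-\varphi_0)\,d\nu=\int\varphi_0\,d(\mu-\nu)\le M^2p,$$
which proves the second bound.

(iii) Apply Lemma 10 to $(\varphi_0,\psi_0)$, with $s=0$ and with this same pair in the role of $(f,g)$. By (ii), $V\lesssim p$. Since $\|1_D\|_{L^2}\asymp(2^lw)^{d/2}$ for $D\in\mathcal Q_l$, the triangle inequality gives
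$$\|\varphi_0-b_0\|_{L^2}+\|\psi_0-b_0\|_{L^2}\lesssim p\,w^{-d/2}.$$
The same bound then holds for any function between $\varphi_0$ and $\psi_0+1$. The variance is therefore $\lesssim p^2w^{-d}/n$. ∎

### A.4. Proof of Proposition 5

**Rounding sets.** Fix a tile $Q$. For compact sets $A\subset\mathcal X$ meeting $Q^*$, and for $i\ge0$, we construct Borel sets $[A]_i$ with $A\cap Q\subset[A]_i\subset Q$ and the following properties.

(a) As $A$ varies, $[A]_i$ takes at most $\exp(C2^{i(d-1)/2})$ values.

(b) $|[A]_i\,\triangle\,[A]_{i-1}|\lesssim2^{-i}w^d$, where $[A]_{-1}=\emptyset$.

(c) For $x\in[A]_i$ and $y\in\mathbb R^d$, we have $\operatorname{dist}(y,A)\le\max\{\|x-y\|,w/16\}+2^{-i}w$.

Translate and rescale so that $w=1$ and $Q\subset[-\rho,\rho]^d$. Let $\mathcal S$ be the boundary of $[-2\rho,2\rho]^d$. Write $d_A=\operatorname{dist}(\cdot,A)$ and
$$H_t(A)=\{x\in Q:\ d_A(z)^2\le\|x-z\|^2+t\ \text{ for all }z\in\mathcal S\}.$$
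On each of the $2d$ faces of $\mathcal S$, the function $\|z\|^2-d_A(z)^2$ is convex, and it is bounded and Lipschitz uniformly in $A$. Let $t_i=\rho2^{-i}$. By the entropy bound of Bronshtein (1976) in dimension $d-1$, there is a list of at most $\exp(C2^{i(d-1)/2})$ sets such that every $A$ has a listed $A'$ with $|d_A^2-d_{A'}^2|\le t_i$ on $\mathcal S$. Take the first such $A'$, and let $[A]_i=H_{t_i}(A')$. Then (a) holds, and
$$A\cap Q\subset H_0(A)\subset[A]_i\subset H_{2t_i}(A).$$

For a face $\mathcal F$, the function $\max_{z\in\mathcal F}\{d_A(z)^2-\|x-z\|^2\}$ increases at rate at least $2\rho$ as $x\in[-\rho,\rho]^d$ moves perpendicularly towards $\mathcal F$. Hence $|H_t(A)\setminus H_0(A)|\lesssim t$, which gives (b).

If $x\in[A]_i$ and $z\in\mathcal S$, then $\|x-z\|\ge\rho$, so $d_A(z)\le\|x-z\|+2^{-i}$. If the segment $[x,y]$ meets $\mathcal S$, take $z$ on it to get $d_A(y)\le\|x-y\|+2^{-i}$. Otherwise $y$ lies inside the larger cube, and the point of $\mathcal S$ nearest to $x$ gives $d_A(y)\le6\sqrt d\rho+2^{-i}\le1/16+2^{-i}$. This proves (c).

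**Rounding potentials.** On each tile $Q$, define
$$f=\inf_Q\varphi+\int_{\inf_Q\varphi}^{\max_{Q^*}\varphi}1_{[\{\varphi\ge a\}]_j}\,da,\qquad g=\sup_Q\psi-\int_{\min_{Q^*}\psi}^{\sup_Q\psi}1_{[\{\psi\le a\}]_j}\,da.$$
The distance to a level set is monotone in $a$, so each listed set is eligible on an interval of levels. The integrands are therefore step functions of $a$.

Suppose that $x\in[\{\varphi\ge a\}]_j$ and $y\in[\{\psi\le a'\}]_j$. Two applications of (c) show that the two level sets are within distance $\max\{\|x-y\|,w/16\}+2sw$ of each other. Thus $a-a'\le c_s(x,y)$, and so $f(x)-g(y)\le c_s(x,y)$. The other hypotheses of Lemma 10 are immediate from the definition.

**Chaining.** By Chernoff's bound, a sub-Poisson measure satisfies $|\zeta(S)|\lesssim\sqrt{|S|v/n}+v/n$ with probability at least $1-2e^{-v}$. Apply this with $v=C\log n$ to the $O(n)$ sets $D\in\bigcup_l\mathcal Q_l$. Apply it also, in every tile and for $i\le j$, with $v_i=C(2^{i(d-1)/2}+\log n)$, to the sets $[A]_i\setminus[A]_{i-1}$ and $[A]_{i-1}\setminus[A]_i$.

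Since $\log n\le N^{1/d}$ and $d\ge5$, we have $\sqrt{\log n/N}\le N^{-2/d}$. By (a), (b) and a union bound, the following hold for both $\zeta$ and $\zeta'$ with probability at least $1-1/n$:
$$|\zeta(D)|\lesssim w^d2^{ld/2}N^{-2/d}\quad(D\in\mathcal Q_l),$$
$$|\zeta([A]_j)|\lesssim w^d\sum_{i=0}^j\Big(\sqrt{\frac{2^{-i}v_i}N}+\frac{v_i}N\Big)\lesssim w^d\big(N^{-1/2}s^{-(d-3)/4}+N^{-2/d}\big).$$
The last inequality uses $Ns^{(d+1)/2}\ge1$, which also gives $j\lesssim\log N$.

Insert these bounds into the definitions of $f$ and $g$, using the decomposition of Lemma 10. The integrals over levels have total length at most $\sum_Q\omega_Q$. The sum over $l$ converges because $d/2<d-1$. The terms containing $b_0$ cancel because $\zeta(\mathcal X)=\zeta'(\mathcal X)$. ∎

### A.5. Proof of Lemma 6

Note that $\epsilon\le0.44$. Let $(x,y),(x',y')\in G_a$, put $\ell=\|u\|\vee\|u'\|$, and let $\hat x$ attain the maximum defining $\varphi_0^\tau(x)$. Then
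$$c(\hat x,y')\ge\varphi_0(\hat x)-\psi_0(y')\ge\tfrac13\big(c_-(x,y)+c_-(x',y')\big).$$
Hence $\|x-y'\|\ge3^{-1/p}(1-\tau)\ell-\tau w\ge(1-\epsilon)\ell$, and likewise for $\|x'-y\|$. With $\bar u=(u+u')/2$, these two vectors are $\bar u\pm(z-z')$. Therefore
$$\|z-z'\|^2+\|\bar u\|^2-2|\langle z-z',\bar u\rangle|\ge(1-\epsilon)^2\ell^2.\tag{16}$$
By the parallelogram law, this implies
$$\tfrac12\big|\|u\|^2-\|u'\|^2\big|+\tfrac14\|u-u'\|^2+2|\langle z-z',\bar u\rangle|\le\|z-z'\|^2+2\epsilon\ell^2.\tag{17}$$

Next, any $\xi\in\mathcal X\cap B(z,\|u\|/20)$ is within $0.555\|u\|\le3^{-1/2}(1-\tau)\|u\|$ of both $\hat x$ and $y$. So $\psi_0(\xi)\ge\varphi_0(\hat x)-c_-/3\ge a$, and $\varphi_0(\xi)\le\psi_0(y)+c_-/3\le a$. That is,
$$\mathcal X\cap B(z,\|u\|/20)\subset S_a.$$
Vitali's lemma gives pairs $(x_i,y_i)\in G_a$ whose balls are disjoint, such that every pair in $G_a$ satisfies $\|u\|\le2\|u_i\|$ and $\|z-z_i\|\le0.15\|u_i\|$ for some $i$. This divides $G_a$ into at most $C|S_a|(\beta w)^{-d}$ groups. In the $i$-th group, (16) gives $(\|u\|+\|u_i\|)^2/4\ge(0.56^2-0.15^2)\|u_i\|^2$, and so $\|u\|\ge\|u_i\|/13$.

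Fix a group and rescale so that $\|u_i\|=1$. By (17), the pairs whose midpoints lie in a given ball of radius $\sqrt\epsilon$ form an $\epsilon$-bundle. It remains to show that a $\sqrt\epsilon$-separated set of midpoints has $O(\epsilon^{-(d-1)/2})$ elements.

We may restrict to midpoints in a ball of small constant radius $r_0$, and we may assume $\epsilon\le r_0^2$. Let $u_0$ be the displacement of one of the corresponding pairs. By (17), all their displacements are within $Cr_0$ of $u_0$, and separated midpoints satisfy $|\langle z-z',u_0\rangle|\le Cr_0\|z-z'\|$. For small $r_0$, their projections onto $u_0^\perp$ are therefore $\sqrt\epsilon/2$-separated. A volume count in dimension $d-1$ finishes the proof. ∎

## Appendix B. Proof of Theorem 9

In this appendix, $r=2\delta$, $N=nr^d$ and $L=\lceil\log n\rceil$. Write $x=(x_1,x')$, and let
$$T_0(x)=x+\min\{x_1/2,\ r,\ (1-x_1)/2\}\,e_1.$$
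Let $\nu_0$ be uniform on the cube, and let $\mu_0$ be the measure that $T_0$ pushes forward to $\nu_0$. Its density lies in $[1/2,3/2]$. On the *flat zone* $\{1/8\le x_1\le7/8\}$, this density equals one and $T_0$ is the translation by $re_1$.

The first coordinates of the means of $\mu_0$ and $\nu_0$ differ by at least $3r/4$. The perturbations below change this difference by $o(r)$, so all our pairs have $W_p\ge\delta$.

### B.1. Reduction to Moment Matching

Let $P_1,P_2,\dots$ be finitely many disjoint subsets of the flat zone, with a common volume $|P|\le1/n$. Suppose that $\mu_\theta$ agrees with $\mu_0$ outside these sets, gives each $P_k$ the mass $|P|$, and has a density on $P_k$ that is an affine function of $\theta_k$. Let $\nu$ be fixed. Draw the $\theta_k$ independently from one of two laws $\Pi_0,\Pi_1$ whose first $L$ moments agree.

If no $P_k$ contains more than $L$ sample points, the likelihood has degree at most $L$ in each $\theta_k$. The two mixture likelihoods then coincide. The complementary event has probability at most $\sum_k(n|P|)^{L+1}/(L+1)!\le n/L!=o(1)$.

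Suppose also that, with probability $1-o(1)$, we have $W_p(\mu_\theta,\nu)\le w_0$ under $\Pi_0$ and $W_p(\mu_\theta,\nu)\ge w_0+\Delta$ under $\Pi_1$. The method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) then shows that the minimax risk is $\gtrsim\Delta$. We construct such a gap in two regimes.

### B.2. The Case $p\le N^{2/(d+1)}L^4$

**A radial model.** For $\theta\in I=[1/4,5/12]$, let $\lambda_\theta$ be the probability measure on $B(0,1)$ that spreads mass $\theta$ uniformly over the concentric ball of half the volume, and mass $1-\theta$ uniformly over the rest. Put $\theta_0=1/3$ and $\Psi(\theta)=W_2^2(\lambda_\theta,\lambda_{\theta_0})$.

The optimal map is radial. So $\Psi(\theta)$ is the squared $L^2$ distance between the quantile functions of the radius. For $\lambda_\theta$, this quantile function is
$$a_\theta(s)=\Big(\frac s{2\theta}\Big)^{1/d}\ \text{ for }s\le\theta,\qquad b_\theta(s)=\Big(1-\frac{1-s}{2-2\theta}\Big)^{1/d}\ \text{ for }s\ge\theta.$$
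Splitting the integral at $\theta$ and $\theta_0$ shows that $\Psi$ is given by an analytic function on each side of $\theta_0$. The two analytic functions differ by
$$2\int_{\theta_0}^\theta(a_\theta-b_\theta)(a_{\theta_0}-b_{\theta_0})\,ds=\beta_0(\theta-\theta_0)^3+O(|\theta-\theta_0|^4).$$
Here $\beta_0\ne0$, because $a_\theta-b_\theta$ has a simple zero at $s=\theta$. Thus $\Psi-\frac{\beta_0}2|\theta-\theta_0|^3\in C^{3,1}(I)$.

By Jackson's theorem, this remainder is within $O(L^{-4})$ of a polynomial of degree $L$. The best approximation error of $|t|^3$ is of exact order $L^{-3}$ (Bernstein, 1938). By the Hahn–Banach theorem, there are laws $\Pi_0,\Pi_1$ on $I$ with $L$ matching moments and
$$\int\Psi\,d(\Pi_1-\Pi_0)\gtrsim L^{-3}.\tag{18}$$

**Embedding.** Let $\tau=\Phi_p(N)L^{-11}$, so that $p\tau\le L^{-7}$, and let
$$\Sigma=r\sqrt\tau\,\operatorname{diag}\big((p-1)^{-1/2},1,\dots,1\big).$$
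Pack disjoint translates $P_k$ of $\Sigma B(0,1)$ into $\{1/4\le x_1\le3/4\}$, with total volume $\asymp1$. For large $n$, we have $|P|\le1/n$. Obtain $\mu_\theta$ from $\mu_0$ by redistributing the mass of each $P_k$ as the affine image of $\lambda_{\theta_k}$. Obtain $\nu$ from $\nu_0$ by redistributing the mass of each $P_k+re_1$ as the affine image of $\lambda_{\theta_0}$. All densities lie in $[1/2,3/2]$. We claim that
$$W_p^p(\mu_\theta,\nu)=W_p^p(\mu_0,\nu_0)+\tfrac12p\tau r^p\Big(|P|\sum_k\Psi(\theta_k)+O(\sqrt{p\tau})\Big).\tag{19}$$

Let $f_0(x_1),g_0(y_1)$ be the one-dimensional potentials of the monotone map $T_0$ for the cost $|x_1-y_1|^p$. Put
$$D(x,y)=\|x-y\|^p-f_0(x_1)+g_0(y_1)\ge0.$$
The potentials are affine on the flat zone and its image, and our perturbations preserve masses and barycenters. Hence $W_p^p(\mu_\theta,\nu)=W_p^p(\mu_0,\nu_0)+\mathcal T_D(\mu_\theta,\nu)$.

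Write $y-x=re_1+\Sigma\xi$. When $x$ and $y-re_1$ lie in the flat zone, $D$ is a convex function of $\xi$ that vanishes at $0$. A Taylor expansion gives, uniformly in $p$,
$$D=\|re_1+\Sigma\xi\|^p-r^p-pr^{p-1}(\Sigma\xi)_1=\tfrac12p\tau r^p\big(\|\xi\|^2+O(\sqrt{p\tau})\big),\qquad\|\xi\|\le2.$$
Using the radial maps on the $P_k$, and $T_0$ elsewhere, proves the upper bound in (19).

For the lower bound, use the coordinates $\Sigma^{-1}x$ and $\Sigma^{-1}(y-re_1)$. The radial maps, extended by the identity, form the gradient of a $C^1$ function that is piecewise convex along every line, and hence convex. It provides potentials $f_1,g_1$ for the quadratic cost. They vanish outside the balls and are $2$-Lipschitz. They therefore satisfy
$$f_1(x)-g_1(y)\le\|\xi\|^2\wedge4,\qquad\int f_1\,d\mu_\theta-\int g_1\,d\nu=|P|\sum_k\Psi(\theta_k).$$
It now suffices to check that
$$D\ge\tfrac12p\tau r^p\big(\|\xi\|^2\wedge4-O(\sqrt{p\tau})\big)$$
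whenever $x$ or $y-re_1$ lies in some $P_k$. If both lie in the flat zone, this follows from the expansion and convexity. Otherwise, bound $D$ from below by dropping the last $d-1$ coordinates. By convexity of $|\cdot|^p$, the resulting function increases as $x_1$ or $y_1$ moves away from the graph of $T_0$. It is thus at least its value at one of $\xi=\pm2e_1$. This proves (19).

There are $\gtrsim n$ ellipsoids, so $|P|\sum_k\Psi(\theta_k)$ has standard deviation $O(n^{-1/2})$. Also $\sqrt{p\tau}=o(L^{-3})$ and $W_p^p(\mu_0,\nu_0)\in[\frac34r^p,r^p]$. Taking $p$-th roots in (19) and using (18), we obtain the gap
$$\Delta\gtrsim r\tau L^{-3}=r\,\Phi_p(N)L^{-14}.$$

### B.3. The Case $p>N^{2/(d+1)}L^4$

Now $\tau=\Phi_p(N)=N^{-2/(d+1)}$ and $\nu=\nu_0$. We construct a perturbation that is free up to $\theta_k=1$ and is charged linearly beyond that value.

**A lens.** We describe the construction in units where $r=1$. Let $Q\subset\mathbb R^{d-1}$ be a cube of side $\sqrt\tau$, and let $P=[0,\tau]\times Q$. Let $b(x')=\eta\tau\,\bar b(x'/\sqrt\tau)$, where $\bar b\ge0$ is a fixed nonzero smooth bump such that $b$ is supported inside $Q$, and $\eta$ is a small constant.

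The closed $1$-neighborhood of a subgraph $\{x_1\le U(x')\}$ is the subgraph of
$$U^+(y')=\max_{\|x'-y'\|\le1}\Big\{U(x')+\sqrt{1-\|x'-y'\|^2}\Big\}.$$
A maximizer satisfies $y'=\Lambda(x'):=x'-\nabla U/\sqrt{1+\|\nabla U\|^2}$. If $\nabla^2U$ is small, then $\Lambda$ is a diffeomorphism with Jacobian in $[3/4,5/4]$, and it is the identity wherever $\nabla U=0$.

Apply this to the nondecreasing family
$$U_s=s\,b\quad(0\le s\le1),\qquad U_s=(2-s)\,b+(s-1)\tau\quad(1\le s\le2).$$
Each $\Lambda_s$ preserves $Q$. By the envelope theorem, $(\partial_sU_s^+)(\Lambda_s(x'))=\partial_sU_s(x')$. Consider the measure $\partial_sU_s\,\det\nabla\Lambda_s\,ds\,dx'$ on $[0,2]\times Q$.

- Its image under $(s,x')\mapsto(U_s^+(\Lambda_s(x')),\Lambda_s(x'))$ is Lebesgue measure on $P+e_1$.
- Its image under $(s,x')\mapsto(U_s(x'),x')$ has a density $1+\chi$ on $P$, with $|\chi|\le1/4$ and $\int\chi=0$.

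The two image points are at distance exactly $1$. So $1+\chi$ can be transported to Lebesgue measure on $P+e_1$ with all displacements of length $1$.

The lens $\{0\le x_1\le b(x')\}$ corresponds to $s\le1$. Testing the maximum defining $b^+(y')$ at $x'=y'+\nabla b(y')/2$ gives, for small $\eta$,
$$\Delta_0:=\int_{\rm lens}\chi=\int_Q(b^+-1-b)\ge\tfrac18\int_Q\|\nabla b\|^2\gtrsim|P|.$$

**Embedding.** Return to the original units. Place disjoint copies $P_k$ of $P$ on the hyperplane $x_1=1/2$, covering a fixed fraction of it. Each has volume $1/n$, and their number $k_*$ tends to infinity. Let $b_k,\chi_k$ be the corresponding copies of $b,\chi$, and put
$$\mu_\theta=\mu_0+\sum_k\theta_k\chi_k\,dx,\qquad\theta_k\in[0,2].$$
If all $\theta_k\le1$, mixing the plan above with the translation gives $W_p(\mu_\theta,\nu)\le W_\infty(\mu_\theta,\nu)\le r$.

In general, let $A$ be the subgraph of $\frac12+\sum_{\theta_k>1}b_k$, and let $A^t$ be its closed $t$-neighborhood. Since $\mu_0(x_1\le\frac12)=\frac12+r$, the formula for $\Delta_0$ gives
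$$\mu_\theta(A)-\nu(A^r)=\Delta_0\sum_k(\theta_k-1)_+.\tag{20}$$
Moreover $A^r$ is the subgraph of a $1$-Lipschitz function, so $\nu(A^{r+t})\le\nu(A^r)+2t$.

**Priors.** By the extremal property of Chebyshev polynomials, a polynomial $q$ of degree at most $L$ satisfies
$$|q(1+L^{-2})|\le\cosh(2)\sup_{[0,1]}|q|\le4\sup_{[0,1]}|q|.$$
So evaluation at $1+L^{-2}$ is represented, on these polynomials, by a signed measure $\varsigma$ on $[0,1]$ of total variation at most $4$. Let $\Pi_0$ and $\Pi_1$ be the normalizations of $\varsigma_+$ and $\varsigma_-+\delta_{1+L^{-2}}$. They have $L$ matching moments. The law $\Pi_0$ is carried by $[0,1]$, and $\Pi_1$ gives mass at least $1/4$ to $1+L^{-2}$.

Under $\Pi_0$, we always have $W_p(\mu_\theta,\nu)\le r$. Under $\Pi_1$, with probability $1-o(1)$, the right-hand side of (20) is at least $4t$, where
$$t=\frac{\Delta_0k_*}{32L^2}\asymp r\tau L^{-2}.$$
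Every coupling then moves mass at least $2t\ge1/n$ by a distance at least $r+t$. Since $L/p\le\tau L^{-3}$, for large $n$ we get
$$W_p(\mu_\theta,\nu)\ge(r+t)\,n^{-1/p}\ge(r+t)(1-L/p)\ge r+t/2.$$
This is a gap $\Delta\gtrsim r\,\Phi_p(N)L^{-2}$. Since $r\,\Phi_p(N)\asymp\delta\,\Phi_p(n\delta^d)$, the two cases prove the theorem. ∎
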